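\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\der}{\partial}
\newcommand{\hF}{{}_1F_1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\title{Lower bound for the order of a holonomic system for the hypergeometric
function in the Wishart largest root distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{hntt} conjectured that Muirhead's second order operators for the function
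$\hF(a;c;Y)$ of an $m\times m$ matrix argument generate a holonomic ideal of the
Weyl algebra in the roots of $Y$. This is known to fail for $m=4$. We show that
it cannot be repaired by operators of bounded order. For the parameters which
occur in the distribution of the largest root of a nonsingular real Wishart
matrix, and for $m\ge10$, every holonomic ideal annihilating $\hF$ needs a
generator of order at least $2\fl{m/2}-5$, and order $2\fl{m/2}-2$ suffices. The
obstruction comes from the cusp form of weight 12. When the Jack parameter 2 in
the operators is replaced by an irrational number, order $\fl{m/2}+1$ suffices.
We also show, for all $a$, $c$ and $m$, that the characteristic variety of the
ideal in the conjecture has dimension exactly $m+\fl{m/4}$.
\end{abstract}

\section{Introduction}

Many non-null distributions of multivariate analysis are expressed by
hypergeometric functions of a matrix argument. A basic example, which goes back
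to \citet{constantine}, is the distribution function of the largest root of a
real Wishart matrix. It is an elementary multiple of $\hF$. \citet{muirhead70}
found $m$ second order differential equations for $\hF$, and \citet{hntt} turned
them into a practical method of evaluation.

Muirhead's equations have poles on the diagonal regions, where some roots
coincide. Equations on these regions were studied by \citet{noro} by a method
specific to this system. The general algorithms for restriction and integration
are designed for a holonomic ideal of operators with polynomial coefficients.
For this reason \citet{hntt} conjectured that the ideal $I$ obtained by clearing
denominators is holonomic, and they proved it for $m=2$. \citet{kondo} found
that it is false for $m=4$. The closest earlier work is that of \citet{gls}. They
verified the case $m=3$ by computer for generic parameters and gave another proof
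for $m=4$. They also enclosed the characteristic variety of $I$ in a union of
linear spaces, which leaves room for excess dimension wherever three roots
coincide.

The usual remedy is to add operators. The Weyl closure $W$ of $I$ is holonomic,
and there are algorithms for computing a Weyl closure (\citet{tsai}) or a
holonomic part of it (\citet{brochet}). \citet{cjl} proposed to approximate a
Weyl closure by the ideals generated by its elements of bounded order, and raised
the problem of finding the order at which they stabilize. Generators of $W$ are
not known in general \citep{gls}. As far as we know, it was open even whether
suitably chosen operators of order two give a holonomic ideal for every $m$.

We determine the necessary order up to an additive error of three. For the
Wishart parameters, and more generally under conditions \eqref{eq:euler} and
\eqref{eq:arith} below, it lies between $2\fl{m/2}-5$ and $2\fl{m/2}-2$ when
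$m\ge10$. The lower bound applies to every holonomic ideal annihilating $\hF$,
however it is found. Under the same conditions we estimate the dimension of the
characteristic variety that can be reached at each order. For order two and
arbitrary $a,c$, this dimension is exactly $m+\fl{m/4}$, and $I$ already attains
it.

The lower bound is proved by constructing solutions which are supported on a
diagonal region and contain arbitrary functions. They appear when an even number,
at least ten, of roots coincide, and they are nonzero because the cusp form of
weight 12 has nonzero periods. Some use of the particular coefficient $1/2$ in
Muirhead's equations is unavoidable: we show that if it is replaced by an
irrational number, then order $\fl{m/2}+1$ suffices for all $m\ge2$.

The paper proceeds as follows. Section \ref{sec:prelim} fixes the notation.
Section \ref{sec:two} treats order two and gives a criterion used for all our
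upper bounds. The lower bound for a general order is proved in Section
\ref{sec:lower} and the upper bound in Section \ref{sec:upper}, where they are
combined in Theorem \ref{th:main}. Section \ref{sec:discussion} lists what
remains open.

\section{Preliminaries}\label{sec:prelim}

Let $D=\C\langle y_1,\dots,y_m,\der_1,\dots,\der_m\rangle$ be the Weyl algebra and
let $R$ be the ring of differential operators with coefficients in $\C(y)$. The
order of an operator is its total degree in the $\der_i$, and $\xi_i$ denotes the
symbol of $\der_i$. The dimension of a finitely generated $D$-module $M$ is that
of its characteristic variety $\ch(M)\subset\C^{2m}$. For a proper left ideal $J$
we have $\dim D/J\ge m$, and $J$ is holonomic if equality holds.

For $Y=\diag(y_1,\dots,y_m)$ put
\begin{equation}\label{eq:series}
F=\hF(a;c;Y)=\sum_{\kappa}\frac{(a)_\kappa}{(c)_\kappa}
\frac{\mathcal{C}_\kappa(Y)}{|\kappa|!},\qquad
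(a)_\kappa=\prod_i\Big(a-\frac{i-1}{2}\Big)_{\kappa_i}.
\end{equation}
The zonal polynomial $\mathcal{C}_\kappa$ is a polynomial in the power sums
$\tr Y^k$ which does not depend on $m$. It vanishes if $\kappa$ has more than $m$
parts, and such terms are omitted. If $a,c$ are real and
\begin{equation}\label{eq:euler}
a>\frac{m-1}{2},\qquad c-a>\frac{m-1}{2},
\end{equation}
then $F=\int\exp(\tr XY)\,d\mu(X)$, where $\mu$ is the probability measure on
$0<X<I_m$ with density proportional to $|X|^{a-(m+1)/2}|I_m-X|^{c-a-(m+1)/2}$
(Chapter 7 of \citet{muirheadbook}). For the lower bound we also assume
\begin{equation}\label{eq:arith}
2a\in\Z\quad\text{or}\quad 2c\notin\Z .
\end{equation}
The largest root of a Wishart matrix with $n>m-1$ degrees of freedom corresponds
to $a=(m+1)/2$ and $c=(n+m+1)/2$. These values satisfy both conditions.

Define
\begin{equation}\label{eq:g}
g_i=y_i\der_i^2+(c-y_i)\der_i
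+\theta\sum_{j\ne i}\frac{y_j}{y_i-y_j}(\der_i-\der_j)-a,
\qquad P_i=\prod_{j\ne i}(y_i-y_j)\,g_i .
\end{equation}
Here $1/\theta$ is the Jack parameter, and $\theta=1/2$ unless otherwise stated.

\begin{theorem}[\citet{muirhead70}; Theorem 2 of \citet{hntt}]\label{th:known}
Whenever $F$ is defined, $g_iF=0$. For all $a,c$, the $g_i$ form a Gr\"obner basis
in $R$ for the graded lexicographic order, with initial monomials $\der_i^2$.
\end{theorem}

Let $I=\sum_i DP_i$ and let $W=RI\cap D$ be its Weyl closure. We denote by $W_r$
the left ideal generated by the elements of $W$ of order at most $r$. Thus
$I\subset W_2\subset W_3\subset\cdots$. The next lemma is proved in Appendix
\ref{sec:appendix}.

\begin{lemma}\label{lem:indep}
Assume \eqref{eq:euler}. Let $m=n_1+\dots+n_s$ with $n_k\ge1$, and put
\[
f(x_1,\dots,x_s)=\hF\big(a;c;\diag(x_1I_{n_1},\dots,x_sI_{n_s})\big).
\]
Then the derivatives $\der_x^\alpha f$ with $0\le\alpha_k\le n_k$ are linearly
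independent over $\C(x)$.
\end{lemma}

The case $n_1=\dots=n_m=1$ and Theorem \ref{th:known} show that, under
\eqref{eq:euler}, $W$ is the full annihilator of $F$ in $D$.

We use two standard facts on $D$-modules.
\begin{itemize}
\item[(E)] If all nonzero submodules of a finitely generated $D$-module $M$ have
the same dimension, then all irreducible components of $\ch(M)$ have that
dimension. This is the Gabber--Kashiwara theorem (Appendix IV of \citet{bjork}).
\item[(K)] If the coordinates $z_1,\dots,z_k$ act locally nilpotently on $M$, then
$M=\bigoplus_\nu\der_z^\nu M_0$, where $M_0$ is their common kernel. The operator
$\sum z_i\der_{z_i}$ acts on $M_e=\bigoplus_{|\nu|=e}\der_z^\nu M_0$ as $-k-e$.
This is Kashiwara's theorem (Section 1.6 of \citet{htt}).
\end{itemize}

\section{Dimension of the system for order two}\label{sec:two}

We begin with a criterion which is valid for every $\theta$. Fix
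$B\subset\{1,\dots,m\}$ with $b=|B|\ge2$. Let $x$ be the mean of the $y_i$,
$i\in B$, let $z_i=y_i-x$ for $i\in B$, and let $y'=(y_j)_{j\notin B}$. We use $x$,
$y'$ and $b-1$ of the $z_i$ as coordinates. Put
\[
T=\sum_{i\in B}\der_i=\der_x,\qquad E=\sum_{i\in B}z_i\der_i .
\]
Then $E$ is the Euler operator in $z$. Let $Z_B$ be the set of points where the
$y_i$, $i\in B$, have a common nonzero value taken by no other coordinate. Let
$\cO$ be the ring of rational functions regular at every point of $Z_B$.

Call an operator \emph{small} if it is a sum of terms
$\phi z^\mu\der_z^\nu\der_x^k\der_{y'}^\gamma$ with $\phi\in\cO$ and $|\mu|>|\nu|$.
We say that a left ideal $J$ \emph{controls} $B$ if $\cO J$ contains an operator
\begin{equation}\label{eq:control}
G=T^j\beta(E)+\sum_kL_kE^k+(\text{small}),
\end{equation}
where $j\ge0$, the polynomial $\beta\in\C[E]$ has no integer root $\le1-b$, and the
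$L_k$ are operators in $(x,y')$ alone, of order less than $j$, with coefficients in
$\cO$.

\begin{lemma}\label{lem:criterion}
Let $b_0\ge2$. If $J\supset I$ controls every $B$ with $2\le|B|<b_0$, then
$\dim D/J\le m+\fl{m/b_0}$.
\end{lemma}

\begin{proof}
We may assume $J\ne D$. Let $M$ be the quotient of $D/J$ by its largest submodule of
smaller dimension, and let $u\in M$ be the image of 1. By (E), every component of
$\ch(M)$ has dimension $\dim D/J$. Hence we may compute this dimension near any
point of the support of $M$.

Choose a point $y^0$ of the support with the largest number $s$ of distinct nonzero
coordinate values. Let $B_1,\dots,B_s$ be the corresponding sets of indices. After
restriction to a Zariski neighborhood of $y^0$, the support lies in the
$s$-dimensional linear space on which the coordinates in each $B_k$ are equal and
the remaining coordinates vanish.

We claim that $\sum_{i\in B}\xi_i$ vanishes on $\ch(M)$ there if $B=B_k$ has size
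$b<b_0$. For $B=\{i\}$ this follows from the symbol of $P_i$. For $b\ge2$, write
$u=\sum_eu_e$ according to (K), and let $M^{(e)}$ be the submodule generated by the
$u_{e'}$ with $e'\ge e$. A small operator maps $M_e$ into $\bigoplus_{e'<e}M_{e'}$.
So in $M/M^{(e+1)}$ the component of degree $e$ of the equation $Gu=0$ is
\[
\Big(\beta(\epsilon)T^j+\sum_k\epsilon^kL_k\Big)u_e=0,\qquad\epsilon=1-b-e .
\]
Since $\beta(\epsilon)\ne0$, the symbol of $T$ vanishes on the characteristic variety
of each $M^{(e)}/M^{(e+1)}$. This proves the claim.

At most $\fl{m/b_0}$ of the $B_k$ have size at least $b_0$. Thus $\ch(M)$ lies over a
space of dimension $s$, and its fibers satisfy at least $s-\fl{m/b_0}$ independent
linear equations.
\end{proof}

\begin{theorem}\label{th:two}
For all $m\ge1$ and all $a,c\in\C$,
\[
\dim D/I=\dim D/W_2=m+\fl{m/4}.
\]
\end{theorem}

\begin{proof}
For $B=\{1,2\}$ we have, modulo small operators,
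\[
y_1^{-1}(y_1-y_2)^2g_1\equiv E(E-1)+E=E^2 .
\]
For $B=\{1,2,3\}$ put $\pi_i=\prod_{j\in B\setminus\{i\}}(y_i-y_j)$. If
$\xi_1+\xi_2+\xi_3=0$, then $\sum\pi_i\xi_i^2=(\sum z_i\xi_i)^2$, because these
quadratic forms in $z$ agree on the three lines $z_i=z_j$. Hence
\[
\sum_{i\in B}y_i^{-1}\pi_ig_i\equiv E(E-1)+\frac12\sum_{i<j\le3}(y_i-y_j)(\der_i-\der_j)
=E\Big(E+\frac12\Big).
\]
So $I$ controls all sets of size two or three, and $\dim D/I\le m+\fl{m/4}$ by Lemma
\ref{lem:criterion}.

For the lower bound we may assume $s=\fl{m/4}\ge1$. Divide the indices into $s$ blocks
of size at least four. Let $Z$ be the linear space on which the coordinates in each
block agree, and let $\mathfrak z\subset\C[y]$ be its ideal. The module
$D/D\mathfrak z$ has characteristic variety $Z\times\C^m$, of dimension $m+s$. Let
$\delta$ be its generator. It suffices to show that $P\delta=0$ for every $P\in W$ of
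order at most two.

By Theorem \ref{th:known}, $P=\sum f_ig_i$ with $y_if_i\in\C[y]$. Multiplication by
$y_1\cdots y_m$ is injective on $D/D\mathfrak z$, so we may assume $f_i\in\C[y]$. The
coefficient of $\der_i$ in $P$ is
\[
(c-y_i)f_i+\frac12\sum_{j\ne i}\frac{y_jf_i+y_if_j}{y_i-y_j}.
\]
It is a polynomial, so $f_i+f_j=0$ on $y_i=y_j$. It follows that $f_i=0$ on
$y_i=y_j=y_k$ for distinct $i,j,k$. As $j,k$ vary in the block of $i$, these linear
spaces contain $Z$ and span $\C^m$. Therefore $f_i\in\mathfrak z^2$, and the first
order coefficients of $P$ lie in $\mathfrak z$. This gives $P\delta=\phi\delta$ for a
polynomial function $\phi$ on $Z$.

Such an element is invariant under permutations within the blocks. Averaging, we may
assume that these permutations fix $P$. Then also $f_i=f_j$ on $y_i=y_j$ when $i,j$ are
in the same block, so that $y_i-y_j$ divides $f_i$. Hence $f_i\in\mathfrak z^3$, the
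first order coefficients lie in $\mathfrak z^2$, and $P\delta=0$.
\end{proof}

\section{Lower bound for a general order}\label{sec:lower}

For $r>2$ we have no description of the operators in $W_r$. We avoid the need for one
by the following observation. In a $D$-module without $\C[y]$-torsion, an element
annihilated by $I$ is annihilated by all of $W$, and so is its image under any
homomorphism. We construct such a module in Section \ref{sub:torsion} and a
functional on it in Section \ref{sub:cusp}. In Section \ref{sub:solution} the
functional yields a homomorphism to a module supported on a diagonal region.

\subsection{A torsion-free module}\label{sub:torsion}

Let $b=10+2d$ with an integer $d\ge0$. In this section the $z_j$ are measured from the
last coordinate of a block, so that $z_b=0$. Put
\[
S=\C[z_1,\dots,z_{b-1}],\qquad \Pi(w)=\prod_{j=1}^b(w-z_j),\qquad
C=S[w,1/\Pi]\,\Pi^{-1/2}.
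\]
Let $\cA=C\otimes_SC\otimes_SC$, with variables $w_1,w_2,w_3$, and let
\[
\cG=\cA\big/(\der_{w_1}\cA+\der_{w_2}\cA+\der_{w_3}\cA).
\]
This is a module over the Weyl algebra $D_z$ in $z$. It is graded by the degree of
homogeneity in $(z,w)$.

\begin{lemma}\label{lem:torsion}
$\cG$ is torsion-free over $S$.
\end{lemma}

\begin{proof}
Let $K$ be the two-term complex $\der_w:C\to C$ of flat $S$-modules, and let $L$ be its
cokernel. Then $\cG=L^{\otimes3}$. For a prime $\mathfrak p$ of $S$ with residue field
$k(\mathfrak p)$, the map $\der_w$ is injective on $C\otimes k(\mathfrak p)$ unless
$\Pi$ is a square over $k(\mathfrak p)$. In that case the $z_j$ coincide in pairs, so
$\mathfrak p$ has height at least $b/2>3$.

We show by induction on $i\le3$ that $L^{\otimes i}$ is torsion-free and has the flat
resolution $K^{\otimes i}$. This is clear for $i=0$. If it holds for $i-1$, then
$C\otimes L^{\otimes(i-1)}$ embeds in a direct sum of copies of $C\otimes\C(z)$. Hence
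$\der_w$ is injective on it, and $K^{\otimes i}$ resolves $L^{\otimes i}$.

Suppose that $L^{\otimes i}$ has an associated prime $\mathfrak p$ of height $h>0$. The
Koszul complex of the regular local ring $S_{\mathfrak p}$ gives
\[
\operatorname{Tor}^S_h\big(k(\mathfrak p),L^{\otimes i}\big)\cong
\operatorname{Hom}_{S_{\mathfrak p}}\big(k(\mathfrak p),L^{\otimes i}_{\mathfrak p}\big)\ne0 .
\]
Thus $h\le i\le3$, and $\der_w$ is injective on $C\otimes k(\mathfrak p)$. By the
K\"unneth formula, $K^{\otimes i}\otimes k(\mathfrak p)$ has no homology in positive
degrees. This is a contradiction.
\end{proof}

\subsection{A functional from the cusp form of weight 12}\label{sub:cusp}

Let $\Delta$ denote the Vandermonde product and put
\[
\Omega=\Delta(w_1,w_2,w_3)\prod_{\mu=1}^3\Pi(w_\mu)^{-1/2},\qquad
q=\prod_{i=1}^d(z_{2i-1}-z_{2i}).
\]
The degree of $q\Omega$ is $d+3-3b/2=-b-2$. The next lemma rests on the classical
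correspondence between cusp forms of weight 12 and holomorphic forms on the tenfold
fiber power of the universal elliptic curve.

\begin{lemma}\label{lem:functional}
There is a $\C$-linear functional $\ell$ on $\cG$ with the following properties.
\begin{itemize}
\item[(i)] It vanishes on each $\der_{z_j}\cG$ and in all degrees other than $-b-2$.
\item[(ii)] It changes sign under each transposition $z_{2i-1}\leftrightarrow z_{2i}$,
$1\le i\le d$.
\item[(iii)] $\ell(q\Omega)\ne0$.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to show that $q\Omega\notin\sum_j\der_{z_j}\cG$. This gives (i) and (iii),
and (ii) follows by antisymmetrization. Suppose the contrary, and substitute
$z_j=y_j-y_b$ and $w_\mu=t_\mu-y_b$. Then
\begin{equation}\label{eq:exact}
q(y)\Delta(t)\prod_{j=1}^b\prod_{\mu=1}^3(t_\mu-y_j)^{-1/2}
=\sum_{j<b}\der_{y_j}A_j+\sum_\mu\der_{t_\mu}B_\mu ,
\end{equation}
where $A_j,B_\mu\in\cA$ are translation invariant and homogeneous of degree $-b-1$.

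Regard each $y_j$ as a coordinate on the elliptic curve
$\mathcal E_t:\zeta^2=\prod_\mu(t_\mu-y)$. In each $y_j$, an element of $\cA$ defines a
one-form which is odd in $\zeta$ and has poles only at the four branch points. Such a
form has no residues, so it can be integrated over a class in $H_1(\mathcal E_t)$. Let
$\gamma_1,\gamma_2$ be a symplectic basis and let $\gamma=k_1\gamma_1+k_2\gamma_2$.
Integrate \eqref{eq:exact} over $\gamma$ in each of the last ten variables, and over
$\gamma_1\times\gamma_2-\gamma_2\times\gamma_1$ in each pair $(y_{2i-1},y_{2i})$,
$i\le d$. The latter class does not depend on the basis.

The terms with $A_j$ disappear. On the left, each pair contributes a nonzero constant
independent of $t$, by Legendre's relation. We obtain
\[
\text{const}\cdot\Delta(t)\,\omega_\gamma(t)^{10}=\sum_\mu\der_{t_\mu}\bar B_\mu(t;\gamma),
\qquad\omega_\gamma=\int_\gamma\frac{dy}{\zeta}.
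\]
Here $\bar B_\mu$ depends only on $t$ and $\gamma\in H_1(\mathcal E_t)$ and is a form of
degree ten in $\gamma$. Locally in $t$ it is holomorphic, translation invariant and
homogeneous of degree $-1$. At $t=(0,1,\lambda)$, Euler's identity therefore turns the
equation into
\[
\text{const}\cdot\lambda(1-\lambda)\,\omega_\gamma^{10}\,d\lambda=dH,\qquad
H=(\bar B_3-\bar B_1)-\lambda(\bar B_2-\bar B_1).
\]
Now let $\lambda=\lambda(\tau)$ be the modular function for $\Gamma(2)$. In terms of theta
constants, $\omega_\gamma$ is a constant multiple of $\vartheta_3^2(k_1+k_2\tau)$, and
\[
\lambda=\frac{\vartheta_2^4}{\vartheta_3^4},\quad
1-\lambda=\frac{\vartheta_4^4}{\vartheta_3^4},\quad
\frac{d\lambda}{d\tau}=\pi\sqrt{-1}\,\lambda(1-\lambda)\vartheta_3^4,\quad
\vartheta_2\vartheta_3\vartheta_4=2\eta^3 .
\]
Hence $dH$ is a nonzero constant multiple of
\[
\eta(\tau)^{24}(k_1+k_2\tau)^{10}\,d\tau .
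\]
Since $H$ depends only on $(\lambda,\gamma)$ and is even in $\gamma$, it is a
$\Gamma(2)$-invariant primitive of this form. So the period class of the cusp form
$\eta^{24}$ in $H^1(\Gamma(2),\operatorname{Sym}^{10}\C^2)$ is zero. But the
Eichler--Shimura map, which sends a cusp form of weight 12 to this class, is injective
(Theorem 8.4 of \citet{shimura}). This is a contradiction.
\end{proof}

\subsection{Solutions supported on diagonal regions}\label{sub:solution}

Assume \eqref{eq:euler} and \eqref{eq:arith}. For a positive integer $N<m/2$ put
\[
a'=a-N/2,\qquad c'=c-N .
\]
Then $(a',c')$ satisfies \eqref{eq:arith}, and it satisfies \eqref{eq:euler} with $m-2N$
in place of $m$. We regard \eqref{eq:series} with the parameters $(a',c')$ as a formal
series in the power sums. If $2c'\notin\Z$, no denominator vanishes. If $2a'\in\Z$, then
$(a')_\kappa=0$ for partitions with more than $2a'$ parts, and we omit these terms. The
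remaining denominators are positive, so by continuity in $c'$ Muirhead's equations hold
in any number of variables in this case also.

Substitute $y_i^k+\sum_\nu n_\nu u_\nu^k$ for the $k$th power sum, where the $u_\nu$ are
further variables. The resulting series is annihilated by
\begin{equation}\label{eq:mult}
y_i\der_i^2+(c'-y_i)\der_i
+\frac12\sum_\nu\frac{u_\nu}{y_i-u_\nu}(n_\nu\der_i-\der_{u_\nu})-a' .
\end{equation}
For positive integers $n_\nu$ this is Muirhead's equation with $n_\nu$ variables set
equal to $u_\nu$. It follows for all $n_\nu$, because the coefficients of the series are
polynomials in them.

Let $v\in\C[[y_1,\dots,y_m,t_1,\dots,t_N]]$ be the series with the power sums
$\sum_jy_j^k-2\sum_\mu t_\mu^k$. It is a super hypergeometric series, and equations of the
type \eqref{eq:mult} for such series are given by \citet{dl}. Put
\[
\Psi=\Delta(t)\prod_{\mu=1}^N\Big(e^{t_\mu}t_\mu^{m/2-c}\prod_{j=1}^m(t_\mu-y_j)^{-1/2}\Big).
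\]
The following identity is a variant of the integration by parts in \citet{kaneko}.

\begin{lemma}\label{lem:screen}
For $1\le i\le m$,
\[
g_i(\Psi v)=-\frac12\sum_{\mu=1}^N\der_{t_\mu}\Big(\frac{t_\mu}{t_\mu-y_i}\Psi v\Big).
\]
\end{lemma}

\begin{proof}
Write $\rho_\mu=1/(t_\mu-y_i)$ and
\[
V=\frac{3y_i}{4}\sum_\mu\rho_\mu^2+\frac{y_i}{2}\sum_{\mu<\nu}\rho_\mu\rho_\nu
+\frac{c-y_i}{2}\sum_\mu\rho_\mu+\frac14\sum_\mu\sum_{j\ne i}\frac{y_j\rho_\mu}{t_\mu-y_j}.
\]
We have $\der_i\log\Psi=\frac12\sum\rho_\mu$, $t_\mu\rho_\mu=1+y_i\rho_\mu$ and
$(\rho_\mu-\rho_\nu)/(t_\mu-t_\nu)=-\rho_\mu\rho_\nu$. These give the operator identities
\begin{align*}
\Psi^{-1}g_i\Psi&=g_i+y_i\sum_\mu\rho_\mu\der_i+V,\\
\frac12\sum_\mu\Psi^{-1}\der_{t_\mu}t_\mu\rho_\mu\Psi
&=\frac12\sum_\mu t_\mu\rho_\mu\der_{t_\mu}+\frac N2-V .
\end{align*}
Their sum is \eqref{eq:mult} with multiplicity 1 for the $y_j$, $j\ne i$, and multiplicity
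$-2$ for the $t_\mu$. It annihilates $v$.
\end{proof}

We can now prove the lower bound.

\begin{theorem}\label{th:lower}
Assume \eqref{eq:euler} and \eqref{eq:arith}. If $b\ge10$ is even and $r\le b-6$, then
\[
\dim D/W_r\ge m+\fl{m/b}.
\]
\end{theorem}

\begin{proof}
We may assume $s=\fl{m/b}\ge1$. Divide $\{1,\dots,2\fl{m/2}\}$ into blocks
$B_1,\dots,B_s$ of even sizes $b_k=10+2d_k\ge b$. Let $x_k$ be the last coordinate of
$B_k$ and let $z_j=y_j-x_k$ for $j\in B_k$. If $m$ is odd, we include $x_0=y_m$ among the
$x$ variables. Then $D=D_x\otimes D_z$. Take $N=3s$, assign three of the $t_\mu$ to each
block, and write $t_\mu=x_k+w_\mu$ for those assigned to $B_k$.

Let $\cA$, $\cG$, $\Omega$ and $\ell$ now denote the tensor products over $\C$ of the
objects constructed above for the $s$ blocks. Let $\cK$ be the fraction field of
$\C[[x]]$. Expanding the factors of $\Psi v$ other than $\Omega$, we get
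\[
\Psi v=h(x)\,\Theta\,\Omega,\qquad \Theta=\sum_{n\ge0}\Theta_n\in\cK[[z,w]],
\]
where $\Theta_n$ is homogeneous of degree $n$. The factor $h$ is a product of
$\exp(3\sum_{k\ge1}x_k)$ and powers of the $x_k$ and their differences. The series
$\Theta$ is invariant under the transpositions in Lemma \ref{lem:functional}, and
\[
\Theta_0=f(x)=\hF\big(a';c';\diag(x_1I_{b_1-6},\dots,x_sI_{b_s-6},x_0)\big),
\]
with $x_0$ omitted if $m$ is even.

Let $\widehat\cG$ be the $D$-module of formal sums $\sum_{n\ge n_0}G_n$, where
$G_n\in\cK h\otimes\cG$ has degree $n$ in $(z,w)$. By Lemma \ref{lem:torsion}, each tensor
factor of $\cG$ embeds in a vector space over the field of rational functions of its own
$z$ variables. Hence $\cK h\otimes\cG$ is torsion-free over $\cK[z]$. Looking at terms of
lowest degree, we see that $\widehat\cG$ has no $\C[y]$-torsion.

Let $u\in\widehat\cG$ be the class of $\Psi v$. Differentiation in $x_k$ at fixed $t$ and
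at fixed $w$ differ by derivatives in $w$, which are zero in $\widehat\cG$. So Lemma
\ref{lem:screen} gives $P_iu=0$. Every element of $W$ has a nonzero polynomial multiple in
$I$, and therefore $Wu=0$.

Let $\cB=D_z/\sum_jD_zz_j=\C[\der_z]\delta$ and define
\[
\operatorname{res}:\cG\to\cB,\qquad
\operatorname{res}(G)=\sum_\nu\frac{(-1)^{|\nu|}}{\nu!}\,\ell(z^\nu G)\,\der_z^\nu\delta .
\]
By Lemma \ref{lem:functional}(i) the sum is finite, the map is $D_z$-linear, and it
vanishes in high degrees. Thus it extends to a $D$-linear map
$\widehat\cG\to\cK h\otimes\cB$. By (iii), $e=\operatorname{res}(\Omega)$ is not zero.

We claim that the terms $\Theta_n\Omega$ with $n>0$ are mapped to zero. By (i),
$\ell(z^\nu\Theta_n\Omega)$ can be nonzero only if $|\nu|=\sum_kd_k-n$. Then one of the
$\sum_kd_k$ pairs of variables in (ii) does not occur in $z^\nu$. Its transposition fixes
$z^\nu\Theta_n\Omega$ and changes the sign of $\ell$, which proves the claim. Consequently
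$\operatorname{res}(u)=hf\otimes e$, and
\begin{equation}\label{eq:delta}
W(hf\otimes e)=0 .
\end{equation}

Now let $P\in W$ have order at most $r$. In $D_x\otimes\cB$ write
\[
P(1\otimes e)=\sum_\nu L_\nu\otimes\der_z^\nu\delta .
\]
Each $L_\nu$ has order at most $r$. By \eqref{eq:delta}, the operator $h^{-1}L_\nu h$,
which has rational coefficients, annihilates $f$. Note that $r\le b_k-6$ for all $k$.

If $m$ is even, Lemma \ref{lem:indep} gives $L_\nu=0$, and we put $J=0$. If $m$ is odd, let
$g'$ be the operator \eqref{eq:mult} for $f$ in the variable $x_0$. Its principal symbol is
$x_0\xi_0^2$. Division of $h^{-1}L_\nu h$ by $g'$ leaves a remainder of order at most $r$
and of degree at most one in $\der_{x_0}$. This remainder is zero by Lemma
\ref{lem:indep}. So $L_\nu$ lies in
\[
J=D_x\cap\C(x)\langle\der_x\rangle\,hg'h^{-1},
\]
and all principal symbols of elements of $J$ vanish on $\xi_0=0$. In both cases the
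dimension of $D_x/J$ exceeds the number of $x$ variables by at least $s$.

We have shown that $W_r$ annihilates $1\otimes e\in(D_x/J)\otimes\cB$. This element
generates the module, because $\cB$ is a simple $D_z$-module. Thus $D/W_r$ has a quotient
of dimension at least $m+s$.
\end{proof}

\section{Upper bound for a general order}\label{sec:upper}

We now construct operators of the form \eqref{eq:control}. We return to the notation of
Section \ref{sec:two} and allow arbitrary $a,c,\theta\in\C$. Put
\[
\epsilon_p=p-\theta p(b-p+1).
\]
The principal symbols of our operators are relations familiar from Weyl modules for
$\mathfrak{sl}_2[t]$ (\citet{cp}, \citet{fl}). We lift them by means of the operators of
\citet{dunkl}, in the spirit of the first order systems of \citet{matsuo}.

\begin{proposition}\label{prop:operator}
Let $0\le l\le(b+1)/2$ and $j=b+1-2l$. Then $RI$ contains an operator of the form
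\eqref{eq:control}, with coefficients in $\cO$ and of order at most $b+1-l$, such that
\[
\beta(E)=\prod_{p=0}^{l-1}(E-\epsilon_p).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: reduction rules.} The symmetric group of $B$ acts on $R$ and preserves $RI$.
Let $s_{ik}$ denote a transposition. The Dunkl operators
\[
\nabla_i=\der_i+\theta\sum_{k\in B\setminus\{i\}}\frac{1}{y_i-y_k}(1-s_{ik})\quad(i\in B),
\qquad\nabla_i=\der_i\quad(i\notin B)
\]
commute \citep{dunkl}. They act on $R$ from the left and preserve $RI$. For
$\sigma=\sum\phi_\alpha\xi^\alpha\in\cO[\xi]$ put
$[\sigma]=\sum\phi_\alpha\nabla^\alpha1\in R$. This map is equivariant. It is injective,
because the principal symbol of $[\sigma]$ is the part of $\sigma$ of highest degree in
$\xi$. We say that $\sigma$ has \emph{type} $(k,w)$ if its degree in $\xi$ is at most $k$
and each $\phi_\alpha$ vanishes to order at least $w+|\alpha|$ on $z=0$.

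With sums over $B$, put $\pi_n=\sum z_i^n$, $T_n=\sum z_i^n\der_i$ and
$\bar T_n=\sum z_i^n\xi_i$. Thus $T_0=T$ and $T_1=E$. The definition of $\nabla_i$ gives
\begin{equation}\label{eq:action}
T_n[\phi\xi^\alpha]=\Big[\bar T_n\phi\xi^\alpha+(T_n\phi)\xi^\alpha
-\theta\phi\sum_{i<k}\frac{z_i^n-z_k^n}{z_i-z_k}(1-s_{ik})\xi^\alpha\Big].
\end{equation}
An \emph{admissible monomial} is an operator
\[
\phi\,\pi_{n_1}\cdots\pi_{n_s}T_{k_1}\cdots T_{k_t}\der_{y'}^\gamma,
\]
where $\phi\in\cO$ is invariant and $n_i\ge2$. Its \emph{weight} is
$\sum n_i+\sum(k_i-1)-|\gamma|$. By \eqref{eq:action}, an admissible monomial of order $k$
and weight $w$ equals $[\sigma]$ for an invariant $\sigma$ of type $(k,w)$. Let $Q$ be the
ideal generated by the $\xi_i^2$, $i\in B$. For an invariant $\sigma$ of type $(k,w)$ we
have two rules.
\begin{itemize}
\item[(a)] $[\sigma]=P+[\sigma']$, where $P$ is a sum of admissible monomials of order at
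most $k$ and weight at least $w$, and $\sigma'\in Q$ is invariant of type $(k,w)$.
\item[(b)] If $\sigma\in Q$, then $[\sigma]\equiv[\sigma']$ modulo $RI$, where $\sigma'$ is
invariant of type $(k-1,w+1)$.
\end{itemize}
For (a), recall that the symmetric polynomials in the pairs $(z_i,\xi_i)$ are generated by
the sums $\sum z_i^n\xi_i^e$ (Chapter II of \citet{weyl}). Those with $e\ge2$ lie in $Q$.
After choosing an invariant denominator, we can therefore write the top part of $\sigma$,
modulo $Q$, as a sum of symbols of admissible monomials of weight at least $w$. We subtract
these monomials and use induction on $k$.

For (b), note that $[\xi_i^2]-y_i^{-1}g_i$ has order at most one and coefficients in $\cO$.
Divided differences within $B$ preserve $\cO$, so each $\nabla_i$ preserves the image of
$[\,\cdot\,]$ and raises the degree by at most one. Hence
$[\phi\xi^\alpha\xi_i^2]=\phi\nabla^\alpha[\xi_i^2]\equiv[\phi\sigma_1]$, where
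$\sigma_1\in\cO[\xi]$ has degree at most $|\alpha|+1$. We apply this to each term of
$\sigma$ and average over the group.

\emph{Step 2: the operator.} Consider the coefficient of $t^{-1}$ in the expansion at
$t=\infty$ of
\[
\prod_{i\in B}(t-z_i)\Big(\sum_{i\in B}\frac{\xi_i}{t-z_i}\Big)^{j+l}.
\]
It lies in $Q$, since modulo $Q$ the expression is a polynomial in $t$. It has degree $l$ in
$z$, and it equals $\binom{j+l}{l}\bar T_0^j\bar T_1^l$ plus products of the $\pi_n$ and
$\bar T_n$ in which some index is at least two. Divide by the binomial coefficient, replace
each $\bar T_n$ by $T_n$, and correct the terms of lower order by (a). All terms which occur
here are homogeneous of weight $-j$ and involve only the $z_i$ and $\xi_i$ with $i\in B$. We
obtain
\[
G_0=T^j\beta(E)+G'=[\sigma_0],\qquad\sigma_0\in Q\ \text{of type}\ (j+l,-j).
\]
Here $\beta$ is monic of degree $l$, and $G'$ is a $\C$-linear combination of products of the
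$\pi_n$ and $T_n$, each with some index at least two. Using a fixed linear choice in (a), we
may assume that the coefficients of $\beta$ and $G'$ are polynomials in $\theta$.

By (b) and (a), applied alternately, $G_0\equiv G''$ modulo $RI$, where $G''$ is a sum of
admissible monomials of order less than $j+l$ and weight greater than $-j$. An admissible
monomial with an index at least two is small. Any other monomial of $G''$ has the form
$\phi T^iE^k\der_{y'}^\gamma$ with $i+|\gamma|<j$, and replacing $\phi$ by its restriction to
$z=0$ changes it by a small operator. Hence $G_0-G''\in RI$ has the required form and order.

\emph{Step 3: the roots of $\beta$.} Since $\beta$ is polynomial in $\theta$, we may assume
that $\theta$ is irrational. By \eqref{eq:action}, the $\pi_n$ and $T_n$ act on the space $V$
of invariants in $\C[z,\xi_i\,(i\in B)]/Q$, and $G_0$ annihilates $1\in V$.

The square-free polynomials of degree $k$ in $\xi$ form the sum of the irreducible
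representations $(b-p,p)$ with $p\le\min(k,b-k)$. Write $V=\bigoplus V_{n,k,p}$, where $n$ is
the degree in $z$ and the pair $(k,p)$ describes the factor in $\xi$. The representation
$(b-p,p)$ does not occur in polynomials of degree less than $p$, so $V_{n,k,p}=0$ for $n<p$.
On this representation $\sum_{i<i'}(1-s_{ii'})$ acts as $p(b-p+1)$. So by \eqref{eq:action},
\[
E=\epsilon_p+(n-p)+\bar T_1\quad\text{on }V_{n,k,p}.
\]
Thus $E$ is locally finite on $V$, and its eigenvalues lie in the sets
$\epsilon_p+\Z_{\ge0}$, $p\le b/2$, which are distinct modulo $\Z$.

The operator $T$ commutes with $E$, while $\pi_n$ and $T_n-\pi_nT/b$ raise its eigenvalues by
$n$ and $n-1$. Hence $G'1$ has no component in the generalized eigenspace of any
$\epsilon_p$. It follows that $\beta(\epsilon_p)=0$ whenever $T^j1=\bar T_0^j$ has a nonzero
component in that eigenspace.

Multiplication by $\xi_i$ raises $p$ by at most one, so $V'=\bigoplus_{n>p}V_{n,k,p}$ is
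stable under $E$. In $V/V'$ we have
\[
(E-\epsilon_p)\,\bar T_0^j\bar T_1^p=\bar T_0^j\bar T_1^{p+1}.
\]
Here $\bar T_0^j\bar T_1^l=0$, because $l>b-(j+l)$. For $p<l$, number the elements of $B$ from
1 to $b$, and apply $\prod_{i\le p}(\der_{2i-1}-\der_{2i})$ to the coefficients of
$\bar T_0^j\bar T_1^p$. The result is $p!\,\bar T_0^j\prod_{i\le p}(\xi_{2i-1}-\xi_{2i})$. It
belongs to the representation $(b-p,p)$, and it is nonzero modulo $Q$ since $j\le b-2p$. So
$\bar T_0^j\bar T_1^p\ne0$ in $V/V'$. The minimal polynomial of $E$ on
$\bar T_0^j\in V/V'$ is therefore $\prod_{p<l}(E-\epsilon_p)$, and
$\epsilon_0,\dots,\epsilon_{l-1}$ are the $l$ roots of $\beta$.
\end{proof}

Let $\langle k\rangle$ denote the least even integer not less than $k$.

\begin{theorem}\label{th:upper}
Let $a,c\in\C$.
\begin{itemize}
\item[(i)] If $\theta=1/2$ and $r\ge3$, then $\dim D/W_r\le m+\fl{m/\langle r+3\rangle}$.
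\item[(ii)] If $\theta$ is irrational and $r\ge2$, then $\dim D/W_r\le m+\fl{m/(2r)}$. In
particular the dimension is at most $m$ when $m\ge2$ and $r=\fl{m/2}+1$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearing denominators in Proposition \ref{prop:operator}, we see that $W_r$ controls $B$ if
there is $l\le(b+1)/2$ such that $b+1-l\le r$ and none of $\epsilon_0,\dots,\epsilon_{l-1}$ is
an integer $\le1-b$. For (ii) we take $l=\fl{(b+1)/2}$, which works for $2\le b<2r$, and apply
Lemma \ref{lem:criterion}.

For $\theta=1/2$ we have
\[
\epsilon_0=0,\qquad\epsilon_1=1-\frac b2,\qquad\epsilon_2=3-b,\qquad
\epsilon_3=1-b-\frac{b-10}{2}.
\]
The first three numbers exceed $1-b$. Sets of size two or three are controlled by $I$. For
$b=4$ take $l=2$, and for $5\le b\le r+2$ take $l=3$. If $b=r+3$ is odd, then $b\ge7$ and
$\epsilon_3$ is not an integer, so we can take $l=4$. Now (i) follows from Lemma
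\ref{lem:criterion}.
\end{proof}

The exponent $\epsilon_3$ is an integer $\le1-b$ exactly when $b$ is even and at least ten.
These are the block sizes of Section \ref{sec:lower}, so the same resonance governs both
bounds. Putting them together gives our main result for Muirhead's operators ($\theta=1/2$).

\begin{theorem}\label{th:main}
Assume \eqref{eq:euler} and \eqref{eq:arith}, which hold for the Wishart parameters with
$n>m-1$. Then for $r\ge3$,
\[
m+\Big\lfloor\frac{m}{\langle r+6\rangle}\Big\rfloor\le\dim D/W_r\le
m+\Big\lfloor\frac{m}{\langle r+3\rangle}\Big\rfloor .
\]
Let $r_0$ be the least $r$ such that $\hF(a;c;Y)$ is annihilated by a holonomic ideal of $D$
generated by operators of order at most $r$. If $m\ge10$, then
\[
2\fl{m/2}-5\le r_0\le2\fl{m/2}-2,
\]
and every generating set of the Weyl closure $W$ contains an operator of order at least
$2\fl{m/2}-5$.
\end{theorem}

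\begin{proof}
The first inequalities are Theorem \ref{th:lower} with $b=\langle r+6\rangle$ and Theorem
\ref{th:upper}(i). Since $W$ is the annihilator of $F$, every annihilating ideal generated in
order at most $r$ is contained in $W_r$. So $r_0$ is the least $r$ for which $W_r$ is
holonomic. The left-hand side exceeds $m$ for $r=2\fl{m/2}-6$, and the right-hand side equals
$m$ for $r=2\fl{m/2}-2$. The last assertion follows because $W\supset W_{r_0}$ is holonomic.
\end{proof}

\section{Discussion of remaining problems}\label{sec:discussion}

Our results concern operators with polynomial coefficients in the roots. They do not affect
the numerical method of \citet{hntt} for distinct roots, which uses only Theorem
\ref{th:known}. They do show that, for the Wishart parameters and large $m$, any procedure
which first completes Muirhead's system to a holonomic ideal in these coordinates must produce
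operators of order close to $m$. We prove no such bound in other coordinates, such as the
elementary symmetric functions of the roots.

Theorem \ref{th:main} leaves four possible values for $r_0$, and we have not decided among
them. Nor do we have a matching upper bound for the order needed to generate all of $W$.
Conditions \eqref{eq:euler} and \eqref{eq:arith} enter only through Lemma \ref{lem:indep} and
the definition of the series $v$, and it would be useful to know whether they can be removed.

Finally, for a rational $\theta$ other than $1/2$, Proposition \ref{prop:operator} gives an
upper bound in terms of the first exponent $\epsilon_p$ which is an integer $\le1-b$. To obtain
a corresponding lower bound by our method, one would need a period to play the role of the
cusp form in Lemma \ref{lem:functional}.

\appendix
\section{Independence of the derivatives on a diagonal region}\label{sec:appendix}

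Here we prove Lemma \ref{lem:indep}, writing $i=\sqrt{-1}$. Fix positive numbers
$x_1,\dots,x_s$ which are linearly independent over $\mathbb Q$, and let
$Y=\diag(x_1I_{n_1},\dots,x_sI_{n_s})$. Let $\xi(X)$ be the vector of traces of the
corresponding diagonal blocks of $X$. For a polynomial $\chi$,
\[
(\chi(\der)f)(i\omega x)=\int\chi(\xi(X))\,e^{i\omega\tr XY}d\mu(X).
\]
We show that as $\omega\to+\infty$ this has a complete asymptotic expansion
\begin{equation}\label{eq:asymp}
\sum_\nu e^{i\omega\,\nu\cdot x}\,\omega^{-\gamma_\nu}
\big(C_\nu\chi(\nu)+C_{\nu,1}(\chi)\,\omega^{-1}+\cdots\big),
\end{equation}
where $\nu$ runs over the integer points with $0\le\nu_k\le n_k$, and where
$\gamma_\nu\in\mathbb R$ and $C_\nu\ne0$ do not depend on $\chi$.

The flow of the vector field $X-X^2$ preserves $0<X<I_m$, and its divergence with respect to
$\mu$ is a polynomial. The derivative of $\tr XY$ along it is $\tr(X-X^2)Y$. This is positive on
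$0\le X\le I_m$ except at the orthogonal projections. By a partition of unity and repeated
integration by parts, the region away from the projections contributes $O(\omega^{-\infty})$.

Near the projections of rank $k$ write $X=H\diag(I_k-U,V)H^t$, with $H$ orthogonal and $U,V$
small and positive definite. Then $\mu$ is the image of
\[
|U|^{c-a-(m+1)/2}\,|V|^{a-(m+1)/2}\,\psi(U,V)\,dU\,dV\,dH,
\]
where $\psi$ is smooth and positive. Both exponents exceed $-1$ by \eqref{eq:euler}. The phase
is $\tr Y_1-\tr UY_1+\tr VY_2$, where $Y_1,Y_2$ are the diagonal blocks of $H^tYH$. They are
uniformly positive definite.

Put $U=uU_0$ and $V=vV_0$ with $\tr U_0=\tr V_0=1$, omitting $U$ if $k=0$ and $V$ if $k=m$. The
integrals in $u$ and $v$ are Fourier integrals with a power singularity at the end point 0
(Section 2.8 of \citet{erdelyi}). They have complete expansions, uniformly in $U_0,V_0,H$ and
with all derivatives in $H$. The leading coefficient is a nonzero constant times
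$\chi(\xi(X_0))$ times real powers of $\tr U_0Y_1$ and $\tr V_0Y_2$, where
$X_0=H\diag(I_k,0)H^t$. After integration in $U_0$ and $V_0$ we are left with oscillatory
integrals over the Grassmannian of the projections $X_0$, with phase $\tr X_0Y$. Up to a nonzero
constant, the leading amplitude is $\chi(\xi(X_0))$ times a smooth positive function.

The critical points of this phase are the projections which commute with $Y$. They form one
connected nondegenerate critical manifold, a product of Grassmannians, for each $\nu$ with
$\sum_j\nu_j=k$. On this manifold $\xi(X_0)=\nu$, and the signature of the Hessian is constant.
The method of stationary phase now gives \eqref{eq:asymp} with $C_\nu\ne0$.

Suppose that $\sum p_\alpha(x)\der^\alpha f=0$, where $\alpha_k\le n_k$ and the polynomials
$p_\alpha$ are not all zero. Let $e$ be their largest degree and let $p_{\alpha,e}$ be their
homogeneous parts of degree $e$. Choose $x$ as above so that
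$\chi(\xi)=\sum p_{\alpha,e}(x)\xi^\alpha$ is not the zero polynomial. Since its degree in
$\xi_k$ is at most $n_k$, we have $\chi(\nu)\ne0$ for some $\nu$. In the expansion of the relation
at $i\omega x$, the term $e^{i\omega\,\nu\cdot x}\omega^{e-\gamma_\nu}$ then has a nonzero
coefficient. The frequencies $\nu\cdot x$ are distinct, so this term cannot be cancelled. This
contradiction proves the lemma.

\end{document}
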